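# Memorizing Sequences with Repeated Symbols in a Model of the Brain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabagia, Papadimitriou and Vempala showed that NEMO, a model of the brain with random synapses, $k$-winners-take-all and Hebbian plasticity, memorizes a sequence of distinct stimuli as a sequence of assemblies. Words, melodies and phone numbers, however, reuse a few symbols many times. We determine how long a string over a fixed alphabet can be memorized in this way. With $r$ interconnected areas of $n$ neurons, one of which receives the symbols, the critical length is
$$(n/k)^{\mu_r},\qquad \mu_r=\frac{\sqrt{r+1}-1}{\sqrt{r+1}+1}.$$
With suitably weak plasticity, every string that is shorter by a polynomial factor is memorized in a bounded number of presentations. Every longer string has two positions whose assemblies overlap in a constant fraction of their neurons. The exponent is $3-2\sqrt2\approx0.172$ for one area and $2-\sqrt3\approx0.268$ with one scaffold area, and it tends to $1$ as the scaffold grows. A scaffold therefore increases the length of what can be learned by a polynomial factor.

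## 1 Introduction

How does a brain tell the first *s* in *Mississippi* from the second? The stimulus is the same, but what comes next is different. To recite the word, the brain needs a different internal state for each occurrence. Hebbian plasticity works against this, since a neuron that has responded to a symbol becomes more likely to respond to it again.

We study this tension in NEMO, the model of Papadimitriou et al. (2020). Dabagia, Papadimitriou and Vempala (2024), henceforth DPV, showed that rehearsing a sequence of stimuli creates a chain of assemblies that can later be replayed. They also introduced the *scaffold*, an auxiliary area connected to the one that receives the stimuli, and gave a bound on the number of rehearsals that is smaller by a factor of two. Both results require the stimuli at different positions to be nearly disjoint, so no symbol may occur twice. Both are also sufficient conditions, and leave open whether a scaffold can do anything that a single area cannot.

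Here we show that the model handles repetition with no additional mechanism, up to a sharp limit. Recurrent input differs from one occurrence of a symbol to the next, so each occurrence recruits mostly new neurons. Meanwhile, the neurons best connected to the symbol fire from time to time, gain weight, and eventually fire at every occurrence. We call them *hubs*. Memorization succeeds while the hubs number $o(k)$, and it fails once they fill a constant fraction of an assembly.

The exponent at which this happens is the same for every string, periodic or random. It depends only on the number of areas. This gives, to our knowledge, the first proved separation between memorization with and without a scaffold.

### 1.1 The neural model

**Brain areas.** There are $r\ge1$ areas of $n$ neurons each: a main area $A$ and $r-1$ scaffold areas. Every ordered pair of these neurons is joined by a synapse independently with probability $p$. The cases $r=1$ and $r=2$ are the two architectures of DPV.

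Each symbol $\sigma$ of an alphabet $\Sigma$ has a stimulus $S_\sigma$ of $k$ input neurons, joined in the same way to $A$ only. The stimuli are disjoint. Since a repeated symbol does not identify a position, we mark the start of a string with a *cue*, a set $R_1$ of $rk$ further input neurons joined to every area. All weights are initially $1$.

**The dynamical system.** A *presentation* of $\sigma_1\cdots\sigma_L$ has $L$ steps. At step $t$ the neurons of $S_{\sigma_t}\cup R_t$ are active. In each area, the $k$ neurons receiving the largest total weight from them fire, with ties broken randomly. These neurons form the area's *cap*, and $R_{t+1}$ is the union of the $r$ caps. Each synapse from an active neuron to one that fires is multiplied by $1+\beta$.

Weights carry over from one presentation to the next. We do not apply the renormalization that DPV use between presentations. Our negative results concern the first presentation, so they hold either way.

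**Memorization.** As in DPV, the *assembly* $A_t$ is the cap of $A$ at step $t$ of the first presentation. To test recall after $T$ presentations, we hold the weights fixed, activate the cue alone, and run for $L$ steps without stimuli. This produces caps $\widehat A_1,\dots,\widehat A_L$. The string is *memorized* if, with high probability (w.h.p.),
$$\max_{s\ne t}|A_s\cap A_t|=o(k)\qquad\text{and}\qquad \min_t|\widehat A_t\cap A_t|=k-o(k).$$
These are the two quantities, overlap and recall, measured in the experiments of DPV. The string is chosen before the synapses are drawn.

**Parameters.** We fix $r$, $q=|\Sigma|$ and $\kappa\in(0,1)$, and let $n\to\infty$ with $k=\lfloor n^\kappa\rfloor$, $p\le1/2$ and $kp/\ln n\to\infty$. Put
$$N=\frac nk,\qquad d=r+1,\qquad u=\sqrt{2kp(1-p)\ln N},\qquad \beta=\frac{g\,u}{kp}.$$
To first order, $u$ is the amount by which the $k$-th largest input from one stimulus exceeds the mean. The *gain* $g>0$ is a constant. At this scale of plasticity, a bounded number of firings changes a neuron's input by a constant multiple of $u$.

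### 1.2 Related work

Papadimitriou and Vempala (2019) analyzed *projection*, in which one stimulus fires repeatedly into one area. They proved convergence, including for small plasticity. The gap $\sqrt2-1$, whose square is $\mu_1$, already appears in their analysis. Projection corresponds to our case of one symbol and one area. Memorization needs the opposite kind of guarantee: that caps stay apart for polynomially many steps, remain stable under rehearsal, and can be replayed.

Reid and Vempala (2023) studied the $k$-cap process on geometric random graphs, using the fact that the synapses leaving a newly recruited neuron have not yet been examined. We use this fact too. Our caps also contain neurons that have fired before, and we treat these by a leave-one-out argument in the spirit of the cavity method (Mézard, Parisi and Virasoro, 1987).

**Repeated elements in other models.** Amit (1988) constructed an attractor network that counts identical chimes. Cui, Ahmad and Hawkins (2016) and Bouhadjar et al. (2022) distinguish the contexts of a repeated element by means of dendritic mechanisms. Within the assembly model, Adelson, Sethu and Dang (2026) call the problem *transition disambiguation* and address it experimentally with refractory adaptation. Our results determine how far the model gets without such additions.

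## 2 Memorization with repeated symbols

### 2.1 Short strings

We begin with the positive result.

**Theorem 1 (String memorization).** *For every $\varepsilon>0$ there is $g_0>0$ such that, for every fixed $g\le g_0$ and every fixed $T\ge1/g$, every string of length $L\le N^{\mu_r-\varepsilon}$ is memorized after $T$ presentations. Moreover, w.h.p., for every $t$, $\sigma_t$ is the symbol whose stimulus has the most synapses into $\widehat A_t$.*

So each occurrence of a symbol gets its own assembly, the cue replays these assemblies in order, and the string can be read off from the replay.

### 2.2 Long strings

The exponent cannot be improved for any string.

**Theorem 2 (Interference).** *For every fixed $g>0$ with $g\neq r/\sqrt d$ there is $\delta>0$ such that, for every string of length at least $N^{\mu_r}$, w.h.p. two of its assemblies share at least $\delta k$ neurons.*

When $g>r/\sqrt d$, this happens at the very first repetition of a symbol. We do not treat the boundary value $g=r/\sqrt d$.

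**The value of a scaffold.** Since $\mu_1<1/4<\mu_2$, the scaffolded architecture of DPV with a small gain memorizes every string of length $\lfloor N^{1/4}\rfloor$. A single area memorizes none of them, however often it rehearses. Two scaffold areas raise the exponent to $1/3$, and seven raise it to $1/2$.

### 2.3 Counting in a single area

The constant $\delta$ in Theorem 2 may be small. For a single area receiving one symbol repeatedly, the overlap becomes almost complete at the same exponent.

**Theorem 3 (Collapse).** *Let $r=1$ and present the string $\sigma\sigma\sigma\cdots$. For every $\varepsilon>0$ there is $g_0>0$ such that, for every fixed $g\le g_0$, w.h.p. some $t\le N^{3-2\sqrt2+\varepsilon}$ satisfies $|A_{t-1}\cap A_t|\ge(1-\varepsilon)k$.*

By Theorem 1, for small $g$ all caps up to step $N^{3-2\sqrt2-\varepsilon}$ are nearly disjoint.

## 3 Proofs

**Proof sketches.** Measure inputs in units of $u$, relative to their mean. A neuron of $A$ receives input from $d$ sets of size $k$, and it needs a total of about $\sqrt d$ to fire. The $k$ neurons best connected to a stimulus get about $1$ from it. They get the remaining $\sqrt d-1$ from the recurrent input with probability about $N^{-(\sqrt d-1)^2/r}=N^{-\mu_r}$. This is the source of the exponent.

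Below the critical length, all but $o(k)$ neurons come close to firing at no more than $d$ positions. A winner at a position gains $dg$ there in each presentation, so these competitors cannot overtake it.

Above the critical length, hubs accumulate. The difficulty is to exclude a sudden wave of partly strengthened neurons that displaces the hubs without creating any overlap. We do so by showing that the times at which neurons turn into hubs are spread out.

**Notation.** Let $e(U,j)$ be the number of synapses from $U$ to $j$, and put
$$z_j(U)=\frac{e(U,j)-p|U|}{u},\qquad \varphi(a)=\frac{(\sqrt d-a)_+^2}{r},\qquad \mu=\mu_r=\varphi(1).$$
For a given area, let $I_t$ be the set of active neurons feeding it at step $t$. It has size $mk$, where $m=d$ for $A$ and $m=r$ for a scaffold area. The *input* $J_j(t)$ is the total weight from $I_t$ to $j$, minus $pmk$, divided by $u$. The *threshold* is the smallest input in the cap.

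For a fixed set $U$ of $vk$ neurons, the standard moderate deviation estimate for the binomial distribution gives
$$\Pr[z_j(U)\ge x]=N^{-x_+^2/v+o(1)},\tag{1}$$
uniformly for bounded $x$ and for $v$ in a compact subset of $(0,\infty)$. By Bernstein's inequality, the upper bound also holds for smaller sets and for $-z_j(U)$.

Call a property of a neuron *rare* if its probability is at most $N^{-1-c}$, and *common* if it is at least $N^{-1+c}$, for some constant $c>0$. Suppose it holds independently across neurons. By Chernoff's bounds, a rare property holds for $o(k)$ neurons, except with probability $\exp(-n^{\Omega(1)})$. A common one holds for at least $2k$ neurons of the area, except with probability $\exp(-kN^{\Omega(1)})$.

We need three lemmas. The first uses the fact that the synapses into a neuron affect the rest of the network only through that neuron's firing times.

A *pattern* consists of a step $t$, a set of earlier steps, and a condition on the synapses into a neuron. The condition may refer to the caps before step $t$. The *cost* of the pattern is the maximum, over all values of those caps, of the probability that independently drawn synapses satisfy the condition. A neuron *matches* the pattern if its firing times before $t$ are exactly the given set and its synapses satisfy the condition.

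**Lemma 4 (Forcing).** *Take a family of patterns of total cost $\pi$, and let $Z$ be the number of neurons of one area that match at least one of them. For every fixed $w$,*
$$\mathbb E[Z(Z-1)\cdots(Z-w+1)]\le(n\pi)^w.$$

*Proof.* Draw the tie-breaking orders in advance. Fix distinct neurons $j_1,\dots,j_w$ and a pattern for each, numbered so that their steps satisfy $t_1\le\dots\le t_w$.

Modify the process by forcing $j_w$ to fire exactly at its prescribed times, and filling the other places in each cap as usual. The modified process does not depend on the synapses into $j_w$. If $j_w$ matches its pattern, the two processes agree before step $t_w$. Condition on everything except the synapses into $j_w$. The probability that all $w$ neurons match is then at most the cost of the last pattern, times the probability that the others match in the modified process.

Now force $j_{w-1}$ as well, and continue. This bounds the probability by the product of the costs. Summing over neurons and patterns gives the claim. ∎

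Fix a constant $K\ge2$. A *$\sigma$-step* is a step at which $\sigma$ is presented. A neuron is a *$\sigma$-hub* once it has fired at $K$ such steps, and a *hub* if it is a $\sigma$-hub for some $\sigma$. Its history is *simple* if, for each $\sigma$, it has fired at every $\sigma$-step since becoming a $\sigma$-hub. In particular, non-hubs have simple histories.

**Lemma 5 (Inputs).** *There is a constant $C=C(q,\kappa)$ such that, in a run of at most $n$ steps, w.h.p. the following hold for every step $t$ and every neuron $j$ whose history before $t$ is simple.*

*(a) For each $U$ in a prescribed list of at most $n^3$ sets defined from the caps before $t$,*
$$|z_j(U)|\le C\sqrt{K|U|/k}+o(1).$$

*(b) For any set $\mathcal F$ of at most $qK$ earlier firing times of $j$,*
$$J_j(t)\ge z_j(I_t)+g\sum_{s\in\mathcal F}\frac{|I_s\cap I_t|}{k}-o(1).$$
*If $j$ is not a hub and $\mathcal F$ contains all its earlier firing times, equality holds up to $o(1)$.*

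*(c) If $j\in A$ is a $\sigma_t$-hub, then $J_j(t)\ge gK-C\sqrt{dK}-o(1)$.*

*Proof.* A simple history is determined by at most $K$ firing times per symbol, so there are at most $(n+1)^{qK}$ of them. By Bernstein's inequality, for suitable $C$, a violation of (a) has cost at most $n^{-8qK}$. Lemma 4 with $w=1$ gives (a).

A synapse strengthened $x$ times has weight at least $1+\beta x$. Since $\beta\to0$, its weight is $1+(1+o(1))\beta x$ when $x\le qK$. Also $\beta e(U,j)/u=g|U|/k+\beta z_j(U)$. Taking $U=I_s\cap I_t$ and using (a) gives (b). For (c), let $\mathcal F$ consist of $K$ firings at $\sigma_t$-steps. ∎

Every set to which we apply (a) has one of a bounded number of forms and is indexed by at most two steps, so one list suffices.

In the first presentation, call a neuron *old* if it has fired before. Let $O_{t+1}$ be the set of old neurons that fire at step $t$, with $O_1=\emptyset$, and let $F_t=R_t\setminus O_t$. The sets $F_t$ are pairwise disjoint. Put $X_j^\sigma=z_j(S_\sigma)$ for $j\in A$, and $X_j^\sigma=0$ for scaffold neurons.

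**Lemma 6 (Independent noise).** *There are variables $Y_j(t)$, each distributed as $z_j$ of a fixed set of $rk$ neurons, such that all the $X_j^\sigma$ and $Y_j(t)$ are independent and the following holds w.h.p. Write $b_j(t)=X_j^{\sigma_t}+Y_j(t)$. If $|O_t|\le\omega k$ and $j$ is not a hub, then in the first presentation*
$$|J_j(t)-b_j(t)-gf|\le2C\sqrt{K\omega}+gqK\omega+o(1).\tag{2}$$
*Here $f$ is the number of earlier firings of $j$ at $\sigma_t$-steps if $j\in A$, and $f=0$ otherwise. The lower bound on $J_j(t)$ holds for every simple history, with $\min(f,K)$ in place of $f$.*

*Proof.* Reveal the synapses leaving the stimuli at the start, and those leaving $R_t$ at step $t$. The synapses leaving $F_t$ are then revealed for the first time at step $t$. Add to $F_t$ a set of $|O_t|$ new phantom neurons, with independent synapses and no role in the dynamics. Let $Y_j(t)$ be $z_j$ of this padded set. Given the past, the $Y_j(t)$ are independent with the stated law.

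For (2), apply Lemma 5(a) to $O_t$ and to the phantom set. Then apply Lemma 5(b), noting that $R_s\cap R_t\subseteq O_t$ for $s<t$. ∎

### Proof of Theorem 1

Choose $\eta>0$ small in terms of $\varepsilon$ and $r$, and put $g_0=\eta/(4d)$.

**Candidates.** Call $j$ a *candidate* at position $t$ if $b_j(t)\ge\sqrt m-\eta$. Let $B_1$ consist of the neurons of $A$ that have $\max_\sigma X_j^\sigma>1+\eta$ or are candidates at more than $d$ positions. We claim that w.h.p., for a constant $C_0\ge d$:

- **(C1)** $|B_1|=o(k)$.
- **(C2)** For each $t$, only $o(k)$ neurons are candidates both at $t$ and elsewhere.
- **(C3)** No scaffold neuron is a candidate at more than $C_0$ positions, and all $|X_j^\sigma|$ and $|b_j(t)|$ are at most $C_0$.
- **(C4)** For each $t$, each area has at least $2k$ neurons with $b_j(t)\ge\sqrt m-\eta/2$, and $o(k)$ with $Y_j(t)>\sqrt r+0.1$.

For (C1), the property $\max_\sigma X_j^\sigma>1+\eta$ is rare. Split the remaining range of this maximum into short intervals. By (1), the probability of lying in this range and being a candidate at $d+1$ positions is at most
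$$L^{d+1}\max_{0\le a\le1}N^{-a^2-(d+1)\varphi(a)+O(\eta)}.$$
On $[0,1]$, the derivative of $a^2+(d+1)\varphi(a)$ is at most $2-2(d+1)/(\sqrt d+1)<0$. So the maximum is attained at $a=1$, and the bound is $N^{-1-(d+1)\varepsilon+O(\eta)}$.

For (C2), candidacy at $t$ has probability $N^{-1+O(\eta)}$. Given $Y_j(t)$ and values $X_j^\sigma\le1+\eta$, candidacy at another given position has probability at most $N^{-\mu+O(\eta)}$. Summing over that position gives a rare property. Statements (C3) and (C4) follow directly from (1) and $\mu<1$.

**Rehearsal.** Write $(\ell,t)$ for step $t$ of presentation $\ell$. A neuron *intrudes* at $(\ell,t)$, where $\ell\ge2$, if it fires there but did not fire at $(\ell-1,t)$. A neuron is *bad* if it is in $B_1$ or has intruded, and *good* otherwise. Let $B_\ell$ be the bad set at the end of presentation $\ell$. Choose $K>C_0T$ so that
$$gK-C\sqrt{dK}>C_0+gdC_0T+1.$$
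We prove the following by induction along the steps.

1. In the first presentation, good neurons fire only where they are candidates.
2. No scaffold neuron intrudes, and at most $qK|B_{\ell-1}|$ neurons turn bad in presentation $\ell\geq 2$.
3. All histories are simple.

Suppose these hold before $(\ell,t)$. Since $T$ is fixed, there are $o(k)$ bad neurons. A good neuron has fired only where it is a candidate, hence at most $C_0T$ times, so it is not a hub. Caps at the same position differ in $o(k)$ neurons. By (C2), caps at different positions share $o(k)$ neurons, and $|O_t|=o(k)$. Lemmas 5 and 6 therefore give, for good $j$,
$$J_j(\ell,t)=b_j(t)+g(mf_0+f_1)+o(1).\tag{3}$$
Here $f_0$ counts its earlier firings at position $t$. For $j\in A$, $f_1$ counts those at other positions carrying $\sigma_t$; for scaffold neurons, $f_1=0$.

Each cap contains a neuron that was good before this step, so the threshold is at most $C_0+gdC_0T+o(1)$. By Lemma 5(c), all $\sigma_t$-hubs fire. This maintains statement 3.

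If $\ell=1$, the threshold is at least $\sqrt m-\eta/2-o(1)$ by (C4). A good non-candidate has input at most $\sqrt m-\eta+dg+o(1)$, so it misses the threshold by at least $\eta/4-o(1)$. This maintains statement 1.

Now let $\ell\ge2$. Let $j\notin B_{\ell-1}$ have fired at $(\ell-1,t)$, and let $i$ be a good neuron of the same area that did not. We show that $J_j(\ell,t)>J_i(\ell,t)$.

Neuron $j$ has fired at position $t$ in every earlier presentation. Its input there has thus grown by at least $mg-o(1)$ from each presentation to the next. For the last increment we use the lower bound in Lemma 5(b), which holds even if $j$ has just turned bad. There are two cases for $i$.

- If $i$ is not a candidate at $t$, it started at least $\eta/4-o(1)$ below $j$. By (3), it has gained at most $mg+o(1)$ per presentation.
- If $i$ is a candidate at $t$, then $J_i(\ell-1,t)\le J_j(\ell-1,t)$. Since then it has gained at most $(m-1)g+o(1)$, because a good neuron of $A$ is a candidate at no more than $d-1$ other positions.

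In both cases $j$ is ahead. Hence the number of good neurons intruding at $(\ell,t)$ is at most the number of neurons of $B_{\ell-1}$ in that area that fired at $(\ell-1,t)$ but not at $(\ell,t)$. There are none in a scaffold area. In $A$, such a neuron is not a $\sigma_t$-hub, so its firing at $(\ell-1,t)$ was among its first $K$ firings for that symbol. Each neuron is therefore counted at most $qK$ times. This maintains statement 2.

In particular, $|A_s\cap A_t|=o(k)$ for all $s\ne t$.

**Recall.** Let $R_t$ refer to the first presentation, and suppose that $R_t$ alone is activated, with the final weights. As in (3), a good neuron gets input $Y_j(t)+rgf_0+o(1)$, now centered at $prk$.

A good neuron in a cap at $(T,t)$ has $f_0=T$. It also has $Y_j(t)\ge0.4$, since it is a candidate with $X_j^{\sigma_t}\le1+\eta$. Its input is therefore at least $\sqrt r+0.4-o(1)$. A good neuron outside the caps at $(1,t)$ has $f_0=0$. By (C4), all but $o(k)$ of these have input at most $\sqrt r+0.1+o(1)$.

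This gap corrects errors. Fix a sufficiently small $\zeta>0$. W.h.p., for every set $U$ of at most $\zeta k$ neurons, fewer than $\zeta k/(8r)$ neurons have $|z_j(U)|>0.04$. Indeed, there are $n^{O(\zeta k)}$ choices of $U$ and of the exceptional neurons, and each has probability $N^{-\Omega(k)}$, with a constant independent of $\zeta$.

Suppose the active set at step $t$ of recall differs from $R_t$ in at most $\zeta k$ neurons. Apply the preceding bound to the added and the removed neurons. With at most $\zeta k/(4r)$ exceptions, the input of a good neuron changes by at most $0.08+2gC_0T\zeta+o(1)<0.1$. So each new cap misses at most $\zeta k/(4r)+o(k)$ neurons of the cap at $(1,t)$, and the next active set differs from $R_{t+1}$ in at most $\zeta k$ neurons. The cue starts this induction, and $\zeta$ can be arbitrarily small.

**Reading the symbols.** Statement (C4) holds with any positive constant in place of $\eta/2$. With (C2), it follows that all but $o(k)$ neurons of $A_t$ have $b_j(t)\ge\sqrt d-o(1)$.

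On the half-space $x+y\ge\sqrt d$, the form $x^2+x'^2+y^2/r$ has minimum $1$, attained only at $(x,x',y)=(1/\sqrt d,\,0,\,r/\sqrt d)$. So for $\sigma\ne\sigma_t$, it is rare to have both $b_j(t)\ge\sqrt d-o(1)$ and $X_j^{\sigma_t}-X_j^\sigma<1/(2\sqrt d)$. Since the $X_j^\sigma$ are bounded, $\sum_{j\in\widehat A_t}(X_j^{\sigma_t}-X_j^\sigma)>0$. ∎

### Proof of Theorem 2

Put $a_0=1/\sqrt d$. The function $x_+^2+\varphi(x)$ has minimum $1$, attained only at $a_0$. Suppose first that $g<r/\sqrt d=\sqrt d-a_0$.

**Choosing a prefix.** There are $a$ and $\nu>0$ with
$$\nu<\min\{\mu,\varphi(a_0+g)\},\qquad\varphi(a+g)<\nu,\qquad a^2+(\varphi(a)-\nu)_+<1.\tag{4}$$
To see this, first set $\nu$ equal to the minimum. If the minimum is $\mu$, the last two inequalities hold for $a$ slightly below $1$. Otherwise they hold for $a$ slightly above $a_0$. Then decrease $\nu$ slightly.

The first inequality in (4) implies that, for some $c>0$,
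$$x_+^2+\varphi(x)+(\varphi(x+g)-\nu)_+\ge1+c\quad\text{for all }x.\tag{5}$$

We consider only the first $L=\lfloor N^\nu\rfloor$ steps. Choose $K$ large, then $\gamma$ small, then $\omega<1$ so small that the error in (2) is below $\gamma$. Put $\delta=\omega/(2q)$. Assume that no two assemblies share $\delta k$ neurons. We derive a contradiction on an event of high probability.

**The induction.** We show that at each step $t$:

- only $o(k)$ old non-hubs fire, and $|O_{t+1}|\le\omega k$;
- every threshold lies within $2\gamma$ of $\sqrt m$;
- histories remain simple.

Suppose this holds before $t$. The property $b_j(t)\ge\sqrt m-\gamma$ is common, so (2) gives the lower bound on the threshold at $t$.

A scaffold non-hub can fire at step $s\le t$ only if $Y_j(s)\ge\sqrt r-3\gamma$. For large $K$, w.h.p. no neuron meets this condition $K$ times, so there are no scaffold hubs. Meeting it at $t$ and at an earlier step has probability at most $LN^{-2+O(\gamma)}$, and so is rare. The same bound covers old non-hubs of $A$ that have fired only for symbols other than $\sigma_t$, since the two values of $b_j$ involved are independent.

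Consider now a non-hub of $A$ whose firings at $\sigma_t$-steps are $t_0<\dots<t_h=t$, with $1\le h<K$. Write $X=X_j^{\sigma_t}$. By (2),
$$X+lg+Y_j(t_l)\ge\sqrt d-3\gamma\qquad(0\le l\le h),$$
while at each $\sigma_t$-step $s$ strictly between $t_{l-1}$ and $t_l$,
$$X+lg+Y_j(s)\le\sqrt d+3\gamma.$$
The existence of such steps is a property of the independent variables of neuron $j$ alone. We show that it is rare.

Condition on $X=x$, which we may take to be bounded. The first inequality has probability $N^{-\varphi(x+lg)+O(\gamma)}$. The second fails independently at each step with probability $N^{-\varphi(x+lg)+O(\gamma)}$. Summing its probability over the possible lengths of the $l$-th gap therefore gives at most $\min\{L,N^{\varphi(x+lg)+O(\gamma)}\}$.

For $l\ge2$, this factor cancels the probability of the firing at $t_l$, up to $N^{O(\gamma)}$. The conditional probability is thus at most
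$$N^{-\varphi(x)-(\varphi(x+g)-\nu)_++O(K\gamma)}.$$
By (1) and (5), the property is rare. So only $o(k)$ old non-hubs fire at $t$.

Next, assign each hub to the first symbol for which it became one. A hub assigned to $\sigma$ either fired at both of the last two $\sigma$-steps, or fired as an old non-hub at the last one. Hence
$$\text{there are at most }(q\delta+o(1))k\text{ hubs.}\tag{6}$$
It follows that $|O_{t+1}|\le\omega k$, and that each cap contains $\Omega(k)$ neurons firing for the first time. Since $b_j(t)>\sqrt m+\gamma$ is rare, the threshold is at most $\sqrt m+2\gamma$. For large $K$, Lemma 5(c) then shows that all $\sigma_t$-hubs fire. This completes the induction.

**Too many hubs.** Some symbol $\sigma$ occurs at least $L/q$ times. Split its occurrences into $K$ consecutive blocks of nearly equal size. Consider neurons of $A$ such that:

- $X_j^\sigma\ge a$;
- $Y_j(s)\ge\sqrt d+4\gamma-a$ at some step of the first block;
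- $Y_j(s)\ge\sqrt d+4\gamma-a-g$ at some step of each later block.

By (4), the last requirement holds with probability $1-o(1)$. The first two hold with probability $N^{-a^2-(\varphi(a)-\nu)_+-O(\gamma)}$. So the property is common. By (2), each such neuron fires in every block and becomes a hub. This contradicts (6).

**Large gain.** Finally, let $g=r/\sqrt d+4x$ with $x>0$. Let $t\le q+1$ be the first step at which a symbol repeats, say $\sigma_s=\sigma_t$ with $s<t$. Before $t$ there are no hubs and all symbols are distinct, so the induction above applies without (5), for arbitrarily small $\gamma$.

Since $a_0$ is the unique minimizer above, all but $o(k)$ neurons of $A_s$ have $X_j^{\sigma_s}\ge a_0-x$. Since the $Y_j(t)$ are independent of the past, all but $o(k)$ of them also have $Y_j(t)\ge-x$. Their input at step $t$ is then at least $\sqrt d+2x-\gamma$. Only $o(k)$ neurons outside $A_s$ have input above $\sqrt d+x$. Hence $|A_s\cap A_t|=k-o(k)$. ∎

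### Proof of Theorem 3

We follow the hubs until they almost fill the cap, treating them as an extension of the stimulus. It suffices to take $\varepsilon<1/2$ and obtain overlap $(1-2\varepsilon)k$. Put
$$\lambda=\varepsilon/12,\qquad\alpha=\lambda^2/4,\qquad\Lambda=\lceil1/(\lambda\alpha)\rceil,\qquad g_0=\lambda\alpha/(2\Lambda).$$
Given $g\le g_0$, choose $K$ with $gK-C\sqrt{2K}>2$, then $\gamma$ small, then $\omega$ much smaller. We write $\xi$ for any error that can be made arbitrarily small by these last two choices.

**Stages.** Let $H_t$ be the set of hubs before step $t$. Call the run *regular at $t$* if all histories before $t$ are simple and, for all $s,s'\le t$,
$$|H_s|\le(1-\varepsilon)k,\qquad|O_s\setminus H_s|\le\omega k,\qquad|F_{s'}\cap H_s|\le\omega k.$$
This depends only on the caps before $t$.

A *stage* is a maximal interval of steps on which $i=\lfloor|H_s|/(\omega k)\rfloor$ is constant. To it we attach the number $v=1+i\omega\le2-\varepsilon$, and the set $V$ consisting of $S_\sigma$ and the hubs at its first step. Put
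$$\psi_v(x)=\frac{(\sqrt2-x)_+^2}{2-v}.$$

In a regular run, $I_s$ consists of $V$, $F_s$, and at most $2\omega k$ other neurons. The sizes of $V$ and $F_s$ are $vk$ and $(2-v)k$, up to $2\omega k$. For $s<s'$, the size of $I_s\cap I_{s'}$ is $vk$ up to $4\omega k$, where $v$ belongs to the stage of $s$. So Lemma 5 gives, for non-hubs,
$$|J_j(s)-z_j(V)-z_j(F_s)-G|\le\gamma,\tag{7}$$
where $G$ is $g$ times the sum of the values of $v$ at the earlier firings of $j$.

We use two further events of high probability.

First, for every set $U$ of between $k$ and $2k$ neurons, at least $2k$ neurons have $z_j(U)\ge\sqrt{|U|/k}-\gamma$. This is because the property is common and there are only $e^{O(k\ln n)}$ sets. In particular, the threshold is always at least $\sqrt2-\gamma$.

Second, for each $j$ and each $y$ in a fixed bounded range, any $N^{y_+^2/(2-v)+\xi}$ consecutive regular steps of a stage include one with $z_j(F_s)>y$. The synapses leaving $F_s$ are unexamined before step $s$, so by (1) this fails with probability $\exp(-N^{\Omega(1)})$. We take a union bound over neurons, stages, intervals and a grid of values of $y$.

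**The induction.** Suppose the run is regular at $t$, and all earlier thresholds are at most $\sqrt2+\gamma$. By (7) and the second event:

**(W)** Before $t$, a non-hub with $z_j(V)+G\ge x$ is never silent for more than $N^{\psi_v(x)+\xi}$ consecutive steps of the stage.

By the first event, $2k$ neurons have $z_j(V)\ge\sqrt v-\gamma$. They cannot all become hubs, so (W) implies:

**(D)** Up to $t$, each stage lasts at most $N^{\psi_v(\sqrt v)+\xi}$ steps.

We claim that each of the following sets has at most $\omega k$ neurons:

1. those that have not fired before $t$ and have $z_j(I_t)>\sqrt2+\gamma$;
2. the old non-hubs that fire at $t$;
3. for each $s<t$, those that first fired at $s$ and have fired again by step $t$.

Given the claim, the cap at $t$ contains more than $\omega k$ neurons firing for the first time, so its threshold is at most $\sqrt2+\gamma$. All hubs then fire, by Lemma 5(c). The run is therefore regular at $t+1$ unless $|H_{t+1}|>(1-\varepsilon)k$.

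There are at most $1/\omega$ stages, and $\psi_v(\sqrt v)=(\sqrt2-\sqrt v)/(\sqrt2+\sqrt v)\le3-2\sqrt2$. By (D), regularity ends within $N^{3-2\sqrt2+\varepsilon}$ steps. At the last regular step $t$, we have $H_t\subseteq A_{t-1}\cap A_t$ and $|H_t|\ge|H_{t+1}|-\omega k\ge(1-2\varepsilon)k$, as required.

**Proof of the claim.** Fix $t$, $s$, and stage boundaries up to $t$ satisfying (D). There are $n^{O(1/\omega)}$ choices. By Lemma 4 with a large constant $w$, and Markov's inequality, it suffices to cover each of the three sets by patterns of total cost $N^{-1-\Omega(1)}$. The condition of each pattern will include regularity with these boundaries up to the pattern's step.

For set 1, use the empty history. The cost is at most $N^{-(\sqrt2+\gamma)^2/2+o(1)}$.

For set 2, let the firing times be $t_1<\dots<t_{h+1}=t$, with $1\le h<K$. Let $v_l$, $V_l$ and $\psi_l$ belong to the stage of $t_l$. Let $a_l$ be $z_j(V_l)$ rounded down to a multiple of $\gamma$, and put $G_l=g(v_1+\dots+v_{l-1})$. The $a_l$ are bounded by Lemma 5(a). So there are boundedly many choices of $h$, the stages and the $a_l$, and we fix one.

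Let $Q=\max_l(a_l)_+^2/v_l$, attained at $l^*$. By (7), regularity and Lemma 5(a),
$$z_j(V_{l^*})\ge a_{l^*},\qquad z_j(F_{t_l}\setminus V_{l^*})\ge\sqrt2-a_l-G_l-4\gamma\quad(1\le l\le h+1).$$
These sets are disjoint, so the pattern has cost at most $N^{-Q-\sum_l\psi_l(a_l+G_l)+\xi}$.

Count the histories backwards from $t$. After $t_l$, the neuron is silent until $t_{l+1}$ or the end of the stage, whichever comes first. By (W) and (D), given $t_{l+1}$ there are at most $N^{M_l+\xi}$ choices of $t_l$, where
$$M_l=\min\{\psi_l(\sqrt{v_l}),\ \psi_l(a_l+G_{l+1})\}.$$
The total cost is therefore at most $N^{-Q-P+\xi}$, where
$$P=\sum_{l\le h}D_l+\psi_{h+1}(a_{h+1}+G_{h+1}),\qquad D_l=\psi_l(a_l+G_l)-M_l\ge0.$$

We show that $Q+P\ge1+\lambda\alpha$. Note that $\sqrt2-\sqrt{v_l}\ge4\lambda$ and $2-v_l\le1$. Also, by Cauchy–Schwarz,
$$Q+\psi_l(a_l+G_l)\ge\tfrac12(\sqrt2-G_l)_+^2\ge1-2G_l.\tag{8}$$

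*Case 1: some $a_l>\sqrt{v_l}+\lambda$.* Then $Q\ge1+\lambda$.

*Case 2: Case 1 fails, but some $a_l\ge\sqrt{v_l}-\alpha$.* Then $Q\ge1-\lambda^2/2$, and every $a_l\le\sqrt2-3\lambda$. If $G_{h+1}\le2\lambda$, the last term of $P$ is at least $\lambda^2$. Otherwise, each $l$ with $G_{l+1}\le2\lambda$ has $D_l\ge2\lambda(G_{l+1}-G_l)$, and these terms sum to at least $2\lambda(2\lambda-2g)\ge\lambda^2$. Either way, $Q+P\ge1+\lambda^2/2$.

*Case 3: every $a_l<\sqrt{v_l}-\alpha$.* For $l\le\Lambda+1$ we have $G_l\le\lambda\alpha$, so
$$\psi_l(a_l+G_l)-\psi_l(\sqrt{v_l})\ge4\lambda\alpha.\tag{9}$$
If $h\ge\Lambda$, this gives $P\ge4$. Otherwise, (8) for $l=h+1$ and (9) for $l=1$ give $Q+P\ge1+2\lambda\alpha$.

For set 3, use the same patterns for the first two firings, $t_1=s$ and $t_2$, and count forwards. By (W) and (D), there are at most $N^{\min\{\psi_2(\sqrt{v_2}),\,\psi_2(a_2+G_2)\}+\xi}$ choices of $t_2$ within its stage. The total cost is at most $N^{-Q-P'+\xi}$, where
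$$P'=\psi_1(a_1)+\big(\psi_2(a_2+G_2)-\psi_2(\sqrt{v_2})\big)_+.$$
In Case 1, $Q\ge1+\lambda$. In Case 2, $Q\ge1-\lambda^2/2$ and $\psi_1(a_1)\ge\lambda^2$. In Case 3, use (8) for $l=1$ and (9) for $l=2$. So $Q+P'\ge1+\lambda\alpha$ in every case, which proves the claim. ∎

## 4 Discussion

Repetition is expensive in NEMO. DPV's theorem for distinct stimuli reaches lengths of order $n/k$, whereas over a fixed alphabet a single area stops at about $(n/k)^{0.172}$. A scaffold recovers part of the difference. It reduces the symbol's share of the variance in a neuron's input from $1/2$ to $1/(r+1)$, so that context has more influence on which neurons fire. This may help explain why memory aids are so useful for material such as strings of digits.

The results are asymptotic, and we have not tested them by simulation. At realistic values of $n/k$, lower-order factors are likely to matter. We have also proved almost complete collapse only for one symbol in one area; for general strings and scaffolds, Theorem 2 gives a constant overlap.

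Two questions seem especially natural. How does the critical length change when the alphabet grows with $n$? And how much refractory adaptation is needed to prevent hubs, so that repeated symbols cost no more than distinct ones?

## References

- T. Adelson, V. Sethu and T. Dang. Beyond deep learning: speech segmentation and phone classification with neural assemblies. arXiv:2603.16923, 2026.
- D. J. Amit. Neural networks counting chimes. *PNAS* 85:2141–2145, 1988.
- Y. Bouhadjar, D. J. Wouters, M. Diesmann and T. Tetzlaff. Sequence learning, prediction, and replay in networks of spiking neurons. *PLoS Computational Biology*, 2022. arXiv:2111.03456.
- Y. Cui, S. Ahmad and J. Hawkins. Continuous online sequence learning with an unsupervised neural network model. *Neural Computation* 28, 2016.
- M. Dabagia, C. H. Papadimitriou and S. S. Vempala. Computation with sequences of assemblies in a model of the brain. *ALT*, 2024. arXiv:2306.03812.
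- M. Mézard, G. Parisi and M. A. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- C. H. Papadimitriou and S. S. Vempala. Random projection in the brain and computation with assemblies of neurons. *ITCS*, 57:1–57:19, 2019.
- C. H. Papadimitriou, S. S. Vempala, D. Mitropolsky, M. Collins and W. Maass. Brain computation by assemblies of neurons. *PNAS* 117, 2020.
- M. Reid and S. S. Vempala. The $k$-cap process on geometric random graphs. *COLT*, 2023. arXiv:2203.12680.
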